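# Path Following Recovers the Planted Matching in Kernelized Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex–concave path following is a standard heuristic for graph matching, but we know of no recovery guarantee for it at a noise level independent of the graph size. We prove one for the KerGM algorithm of Zhang, Xiang, Wu, Xue and Nehorai, run on centered arrays. Under an explicit signal-to-noise condition on the edge kernel, its entropy-regularized Frank–Wolfe iterates travel from the barycenter of the Birkhoff polytope to the planted matching. We also find a sharp threshold. Let $s$ be the fraction of inlier nodes and $\chi^2$ the chi-squared information between matched edge attributes. If $s^2\chi^2>1$, then for a suitable kernel the path has a segment on which every local minimizer rounds to the exact matching. If $s^2\chi^2<1$, then for every kernel the path leaves the barycenter in a direction asymptotically orthogonal to the truth. For Gaussian weights with noise level $\sigma$, the threshold is $\sigma=s$.

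## 1 Introduction

Graph matching asks for a correspondence between the nodes of two graphs that aligns their edges. It is usually posed as a quadratic assignment problem (QAP), and many successful solvers use path following [2, 3, 4]. They deform a convex relaxation into a concave one and track a local minimizer along the way. KerGM [1] makes this practical for large attributed graphs by storing edge attributes as arrays in a Hilbert space. Its experiments show accurate matching under noise and with many outliers. Its theory shows that each subproblem approaches a stationary point, which leaves open whether the path has anything to do with the true correspondence.

We answer this question for random attributed graphs. With one scalar feature per edge, the Hessian of the convex relaxation has no spectral gap. We show that several kernel features create one. The objective then loses convexity in a single direction, which is correlated with the planted matching. This gives two results.

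- **KerGM reaches the planted matching at constant noise** (Theorem 3), for any kernel satisfying an explicit inequality and any sufficiently fine schedule. Without outliers, it finds the global optimum of the QAP.
- **The path has a sharp threshold at $s^2\chi^2=1$** (Theorem 2), for every attribute distribution. Above it, all local minimizers on a segment of the path reveal the matching.

The version of KerGM that we analyze centers the arrays, has no node affinity, takes the entropy weight of order $1/n$, and tries both directions when it leaves the barycenter. With outliers, it stops at the middle of the path.

**Related Work:** Lyzinski et al. [5] showed that the global optimum of the indefinite relaxation is exact for correlated random graphs, while the convex relaxation is not. They did not show how to find that optimum. For Gaussian weights with noise level $\sigma$, the Birkhoff relaxation is known to succeed for $\sigma=o(n^{-1/2}\log^{-4}n)$ [6], and the regularized relaxation GRAMPA for $\sigma=O(1/\log n)$ [7]. Constant noise has been reached by specially designed algorithms, based on tree counts [8], local tree tests [9], or iteration from exhaustively guessed seeds [10]. The last of these handles every constant correlation. We therefore do not enlarge the range in which some polynomial-time algorithm matches Gaussian weights. Our results concern the relaxation and the local search used in practice, and they allow general attributes and outliers. Linearizing at the barycenter is a classical heuristic in mean-field annealing [11], and branching at singular points of the path was proposed in [4].

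**Organization:** Section 2 describes the model and the objective. Section 3 identifies the limit of the array operations. Sections 4 and 5 contain the main results, and Section 6 gives examples. All proofs are in the supplementary material.

## 2 Background

### 2.1 Random attributed graphs with outliers

Let $\mu$ be a probability law on a product of two standard Borel spaces, with marginals $\mu_1,\mu_2$. Fix $s\in(0,1]$, a set $S\subseteq[n]$ of $k=\lceil sn\rceil$ inliers, and an injection $\pi:S\to[n]$. We observe two complete undirected graphs on $[n]$, with edge attributes $q^1_{ij}\sim\mu_1$ and $q^2_{ab}\sim\mu_2$. For distinct $i,j\in S$, the pair $(q^1_{ij},q^2_{\pi(i)\pi(j)})$ has law $\mu$. These pairs and all the remaining attributes are mutually independent.

The goal is to find the partial permutation matrix $\Pi$ of $\pi$. We define
$$\chi^2=\int\Big(\frac{d\mu}{d(\mu_1\otimes\mu_2)}-1\Big)^2d(\mu_1\otimes\mu_2),\qquad \operatorname{ov}(Y)=\frac{|\langle Y,\Pi\rangle|}{\sqrt k\,\|Y\|_F},$$
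with $\chi^2=\infty$ if the density does not exist. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. All parameters are fixed as $n\to\infty$, and "w.h.p." means with probability tending to one.

### 2.2 The KerGM objective

**Assumption 1.** The edge affinity is $k^E(q,q')=\langle\psi_1(q),\psi_2(q')\rangle$, where $\psi_1,\psi_2$ are bounded measurable maps into $\mathbb R^D$ with mean zero under $\mu_1,\mu_2$, and $\mathbb E_\mu k^E>0$.

With $\Sigma_j$ the covariance matrix of $\psi_j$, set
$$\beta=s\,\mathbb E_\mu k^E,\qquad v=\tfrac12(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2),\qquad \omega=\max_j\|\Sigma_j\|_F .$$
Note that $\beta\le v$.

Let $X_0=\mathbf 1\mathbf 1^T/n$ and $\Theta=I-X_0$. For bounded mean-zero functions $f,g$, put
$$A(f)=n^{-1/2}\,\Theta[f(q^1_{ij})]\Theta,\qquad B(g)=n^{-1/2}\,\Theta[g(q^2_{ab})]\Theta,$$
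where the bracketed matrices have zero diagonal. The slices of the centered Hilbert arrays are $A_d=A(\psi_{1,d})$ and $B_d=B(\psi_{2,d})$. Define the symmetric operators
$$KX=\sum_dA_dXB_d,\qquad M_\alpha X=\frac{1-2\alpha}{2}\sum_d(A_d^2X+XB_d^2)-KX .$$
Lawler's QAP maximizes $\langle X,KX\rangle$ over permutation matrices. KerGM increases $\alpha$ from $0$ to $1$ and locally minimizes
$$F_\alpha(X)=\langle X,M_\alpha X\rangle+\lambda H(X),\qquad H(X)=\sum_{i,a}X_{ia}\log(nX_{ia}),$$
over the set $\mathcal D$ of doubly stochastic matrices. Up to rescaling and an additive constant, this is the objective of [1], with the same $\lambda$. We take $\lambda=\tau/n$ for a constant $\tau>0$.

The gap of $X\in\mathcal D$ is
$$g(X)=L_X(X)-\min_{Z\in\mathcal D}L_X(Z),\qquad L_X(Z)=2\langle M_\alpha X,Z\rangle+\lambda H(Z).$$
We call $X$ *stationary* if $g(X)=0$. Every local minimizer is stationary.

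The operator $M_\alpha$ decreases with $\alpha$, annihilates $X_0$, and preserves the tangent space $\mathcal T=\{Y:Y\mathbf 1=Y^T\mathbf 1=0\}$. Its eigenvectors are always taken in $\mathcal T$. We also have $F_\alpha(X_0)=0$ and
$$0\le H(X)\le\min\{n\log n,\ n\|X-X_0\|_F^2\}.\tag{1}$$

## 3 Limits of $\mathcal H$-operations for random arrays

The array operations of [1] are built from the maps $x_n(f)Y=A(f)Y$ and $y_n(g)Y=YB(g)$ on $\mathcal T$. Let $P_n$ be the projection onto the unit vector $\hat\Pi=\Theta\Pi\Theta/\|\Theta\Pi\Theta\|_F$.

By a singular value decomposition, the coordinates of $\psi_1$ and $\psi_2$ are linear combinations of *canonical features*. These are bounded mean-zero orthonormal families $f_1,\dots,f_R$ and $g_1,\dots,g_R$ with
$$s\,\mathbb E_\mu f_rg_t=\theta_r\delta_{rt},\qquad 0\le\theta_r\le1 .$$
To make the two families equally long, we may append independent random signs to the attributes. Bessel's inequality gives $\|\theta\|^2\le s^2\chi^2$.

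Take orthonormal families $(e_r)$ and $(e'_r)$ with $\langle e_r,e'_t\rangle=\theta_r\delta_{rt}$, and a unit vector $\zeta$ orthogonal to both. Let $E$ be their span. On the Fock space $\mathbb C\Omega\oplus\bigoplus_{j\ge1}E^{\otimes j}$, let $l_r$ tensor by $e_r$ on the left, and let $m_r$ tensor by $e_r'$ on the right. With $P$ the projection onto $\Omega$,
$$l_r^*l_t=m_r^*m_t=\delta_{rt},\qquad l_rm_t=m_tl_r,\qquad l_r^*m_t-m_tl_r^*=\theta_r\delta_{rt}P.\tag{2}$$
Put $x_r=l_r+l_r^*$ and $y_r=m_r+m_r^*$. Each $x_r$ commutes with each $y_t$. For a noncommutative polynomial $p$, write $p_n$ for its value at $(x_n(f_r),y_n(g_r),P_n)$ and $p_\infty$ for its value at $(x_r,y_r,P)$.

**Theorem 1.** *For every $p$ and every $\varepsilon>0$, w.h.p. $\|p_n\|\le\|p_\infty\|+\varepsilon$.*

**Corollary 1.** *Let $p$ be self-adjoint. If $p_\infty\succeq0$, then w.h.p. $p_n\succeq-o(1)$. For every continuous $h$, $\langle\hat\Pi,h(p_n)\hat\Pi\rangle\to\langle\Omega,h(p_\infty)\Omega\rangle$ in probability.*

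Norm convergence of this kind originates in [12]. For independent left and right factors it was proved in [13]; see also [14, 15]. Here the factors are correlated, and the correlation produces the rank-one term in (2).

## 4 The landscape of kernelized graph matching

### 4.1 Rounding

A constant overlap suffices for exact recovery. Given $Y\neq0$ and $\delta>0$, the procedure $\mathrm{Round}_\delta$ applies two thresholded power steps, in the spirit of [16]:

1. Let $R_0$ be the indicator of $|Y_{ia}|\ge\delta\|Y\|_F/(2\sqrt n)$. Erase every row and column with more than $64/(s\delta^4)$ ones.
2. Let $R_1$ be the indicator of $KR_0\ge\beta\delta^2/16$.
3. Return the indicator of $KR_1\ge\beta/2$.

**Proposition 1.** *For each $\delta>0$, w.h.p. $\mathrm{Round}_\delta(Y)=\Pi$ simultaneously for all $Y$ with $\operatorname{ov}(Y)\ge\delta$.*

### 4.2 The sharp threshold

**Theorem 2.**

*(a) Suppose $s^2\chi^2>1$. There are feature maps, an interval $\mathcal I\subset(0,1/2)$ of positive length, and $\tau_0,\delta>0$ such that, for $0<\tau\le\tau_0$, the following hold w.h.p. for all $\alpha\in\mathcal I$.*

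- *$M_\alpha$ has an eigenvalue at most $-2\tau$, so $X_0$ is not a local minimizer.*
- *Every $X\in\mathcal D\setminus\{X_0\}$ that is stationary or satisfies $F_\alpha(X)\le0$ has $\operatorname{ov}(X-X_0)\ge\delta$.*

*In particular, $\mathrm{Round}_\delta(X-X_0)=\Pi$ for every local minimizer $X$ of $F_\alpha$.*

*(b) Suppose $s^2\chi^2<1$. For all feature maps satisfying Assumption 1 and every $\alpha\in[0,1]$, the maximum of $\operatorname{ov}(V)$ over the eigenvectors $V$ of $M_\alpha$ tends to zero in probability.*

If $V$ is a unit eigenvector with eigenvalue at most $-2\tau$, then $X_0\pm V/n\in\mathcal D$, and (1) gives
$$F_\alpha(X_0\pm V/n)\le-\tau/n^2.\tag{3}$$
Below the threshold, therefore, no kernel has both properties in (a). Above it, even the bottom eigenvector rounds to $\Pi$. Part (b) concerns the direction in which the path leaves $X_0$. It does not exclude a later recovery by some other mechanism.

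## 5 Entropy-regularized Frank–Wolfe along the path

One EnFW step [1] computes $Z=\arg\min_{\mathcal D}L_X$ by Sinkhorn scaling and moves to $X+\eta(Z-X)$. With $Q=\langle Z-X,M_\alpha(Z-X)\rangle$, the step size is $\eta=1$ if $Q\le0$, and $\eta=\min\{g(X)/(2Q),1\}$ otherwise. We treat this subproblem and the eigenvector computation as exact.

**Algorithm 1** (KerGM with a fixed schedule $0=\alpha_0<\dots<\alpha_T$).

1. Stay at the stationary point $X_0$ until the first $\alpha_j$ at which $M_{\alpha_j}$ has a unit eigenvector $V$ with eigenvalue at most $-2\tau$.
2. Starting from each of $X_0\pm V/n$, run EnFW for $\alpha=\alpha_j,\dots,\alpha_T$ in turn. Advance when $g(X)\le n^{-3}$.
3. Discretize the two final matrices by the Hungarian algorithm, and return the permutation with the larger QAP value.

### 5.1 Recovery analysis

**Theorem 3.** *Suppose $\Delta:=\beta-6\omega>0$. Let $0<\tau\le\Delta/8$, and let the steps of the schedule be at most $\Delta/(6v)$. Then w.h.p. Algorithm 1 makes polynomially many EnFW steps, and the following hold.*

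*(a) If $s=1$ and $\alpha_T=1$, it returns $\Pi$, which is the unique optimum of the QAP.*

*(b) For any $s\in(0,1]$, if $\alpha_T=1/2$, its output agrees with $\pi$ on all but $o(n)$ inliers. Applying $\mathrm{Round}_{\sqrt s/2}$ to the output gives exactly $\Pi$.*

The entropy weight cannot be of larger order. The Hessian of $F_\alpha$ at $X_0$ is $2M_\alpha+\lambda n$, and $\|M_\alpha\|=O(1)$. If $\lambda n\to\infty$, the barycenter is a strict local minimizer along the whole path.

## 6 Examples

**The Gaussian kernel.** Let $q^2=q^1+\sigma N(0,1)$, where $q^1$ has density at most $1$. This covers standard Gaussian weights and the uniform weights of [1]. Take the kernel $e^{-(q-q')^2/(2h^2)}$ with $h=0.007s^2$, and center its features. For $\sigma\le h$,
$$\beta\ge s(2^{-1/2}-\sqrt{2\pi}\,h)>0.68s,\qquad 6\omega\le6(\sqrt\pi h)^{1/2}<0.67s.$$
The strict inequality persists for a sufficiently accurate approximation by finitely many Fourier features. Theorem 3 then applies at every noise level $\sigma\le0.007s^2$.

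**The best kernel.** For standard Gaussian weights, $\chi^2=\sigma^{-2}$, so the threshold in Theorem 2 is $\sigma=s$. For uniform weights, $1+\chi^2\ge1/(2\sqrt\pi\sigma)$. Theorem 2(a) then holds for $\sigma\le0.14$ without outliers, and for $\sigma\le0.056$ when half the nodes are outliers.

**Unweighted graphs.** Binary attributes have $\chi^2\le1$. The phenomenon in Theorem 2(a) thus needs the richer attributes that Lawler's QAP was designed to use.

## 7 Conclusion

Kernel features isolate one direction of negative curvature on the convex–concave path, and KerGM follows it to the planted matching. An informative direction of this kind exists above $s^2\chi^2=1$ and does not exist below. It remains open whether centering can be omitted, and whether a fine schedule run to $\alpha=1$ succeeds all the way down to the threshold.

# Supplementary material

We relabel the second graph so that $\pi(i)=i$ on $S$.

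## A Proof of Theorem 1

We prove a finite-dimensional analogue of the Haagerup-type inequality of [17], using a moment comparison in the spirit of [18]. Taking powers then removes the polynomial loss, a standard device also used in [15]. Steps 1–3 treat Gaussian matrices, and Step 4 transfers the result.

**The Gaussian model.** Replace the features by Gaussian variables with the same covariances. Add the diagonals that turn the uncentered matrices into correlated GOE matrices; these diagonals have norm $o(1)$ w.h.p. Work on $\mathbf 1^\perp$, in a basis in which $\bar\Pi=\Theta\Pi\Theta$ is diagonal, with entries $d_i\in[0,1]$.

In this section, $A_r$ and $B_r$ denote the resulting GOE matrices. Their cross-covariance at position $\{i,j\}$ is $\theta_rd_id_j/s$ times the GOE variance. For any fixed $Y$,
$$\mathbb E A_rYA_t=\frac{\delta_{rt}}n\big((\operatorname{tr}Y)I+Y^T\big),\qquad \mathbb EA_rYB_t=\frac{\delta_{rt}\theta_r}{sn}\big(\langle\bar\Pi,Y\rangle\bar\Pi+\bar\Pi Y^T\bar\Pi\big).\tag{4}$$
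The second map equals $\delta_{rt}\theta_rP_n+O(1/n)$ in operator norm.

Call a random operator *bounded*, respectively *negligible*, if its norm is $O(1)$, respectively $o(1)$, in $L^{C\log n}$ for every fixed $C$. By Hölder's inequality, a bounded operator times a negligible one is negligible. The usual GOE tail bound makes $(\|A_r\|-2)_+$ negligible.

We also use the Gaussian inequality $\|h-\mathbb Eh\|_q\le C\sqrt q\,\|\nabla h\|_q$ for $q\ge2$ [19]. Let $h$ be a normalized trace of a product of our matrices, or a matrix element between unit vectors of a product of left and right multiplications. Its gradient in the underlying standard Gaussians is at most $n^{-1/2}$ times a polynomial in the matrix norms. Hence $h-\mathbb Eh$ is negligible.

**Step 1: Wick products.** For words $u,w$ over $[R]$, define on Fock space
$$W_{u,w}=\sum_{u=u'u'',\ w=w'w''}l_{u'}\,m_{w'}\,l^*_{u''}\,m^*_{w''}.$$
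A word subscript denotes the product in the order of the word, also for the adjoints. Moving $l_r^*$ to the right by (2), and using $Pl_t=Pm_t=0$, gives
$$x_rW_{u,w}=W_{ru,w}+\mathbf 1_{u_1=r}W_{u_{>1},w}+\theta_r\sum_{j:\,w_j=r}W_{\emptyset,w_{<j}}\,P\,W_{u,w_{>j}}.\tag{5}$$
The symmetric identity holds for $y_r$.

At finite $n$, take an independent copy $(A',B')$, with expectation $\mathbb E'$. Let $\tilde x_r$ be left multiplication by $\tilde A_r=A_r+\mathrm iA'_r$, and let $\tilde y_r$ be right multiplication by $B_r+\mathrm iB'_r$. Put $W^n_{u,w}=\mathbb E'[\tilde x_u\tilde y_w]$. Its entries are sums of Gaussian Wick monomials.

We claim that (5) holds for $W^n$ up to a negligible error. Write $A_r=\tilde A_r-\mathrm iA_r'$ and integrate by parts in $A_r'$. This gives $W^n_{ru,w}$, plus one covariance contraction with each factor of $\tilde x_u\tilde y_w$.

- Contraction with $\tilde x_{u_j}$ applies the first map in (4) to $Y=\tilde A_{u_1}\cdots\tilde A_{u_{j-1}}$. For $j=1$, this gives the second term of (5). For $j>1$, we have $\mathbb E\operatorname{tr}Y=0$, because the entries of the $\tilde A_r$ are jointly circular Gaussian. The term is then negligible.
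- Contraction with $\tilde y_{w_j}$ gives $\mathbf 1_{w_j=r}\theta_r\mathbb E'[\tilde y_{w_{<j}}P_n\tilde x_u\tilde y_{w_{>j}}]$, up to a negligible error. A matrix element of the bracket is a product of two matrix elements. Each has conditional variance at most $1/n$ times a bounded variable, uniformly over unit test vectors. The expectation therefore factors up to a negligible operator.

This proves the claim, and the same argument applies to $y_r$. Moreover, for $(u,w)\ne(\emptyset,\emptyset)$ we have $PW_{u,w}P=0$, while $P_nW^n_{u,w}P_n$ is negligible because it has mean zero.

Induction on the degree now writes every polynomial as
$$p_\infty=W(a)+N,\qquad W(a)=\sum a_{u,w}W_{u,w},\tag{6}$$
where $|u|+|w|\le\deg p$ and $N$ is a finite combination of operators $W_{u,w}PW_{u',w'}$. The same expansion $p_n=W^n(a)+N_n$ holds, with the same coefficients, up to a negligible error. In particular, $\langle\hat\Pi,p_n\hat\Pi\rangle-\langle\Omega,p_\infty\Omega\rangle$ is negligible.

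Conversely, (5) expresses each Wick product as the same polynomial in both models, up to a negligible error. The Gram matrices of the vectors $W^n_{u,w}\hat\Pi$, and of the vectors $(W^n_{u,w})^*\hat\Pi$, thus differ negligibly from their limits. The norm of $N_n$ is the norm of its coefficient matrix multiplied on both sides by square roots of these Gram matrices. The square root is Hölder continuous, so
$$\|N_n\|-\|N\|\ \text{ is negligible}.\tag{7}$$

**Step 2: a norm bound.** Suppose that $a$ is supported on $|u|=i$, $|w|=j$, and put $b=(i+1)(j+1)$. For words of fixed lengths, the operators $l_{u'}m_{w'}$ are isometries with orthogonal ranges. Each of the $b$ splittings therefore contributes norm at most $\|a\|_2$, so
$$\|W(a)\|\le b\|a\|_2.\tag{8}$$
We show that w.h.p.
$$\|W^n(a)\|\le12b\|a\|_2.\tag{9}$$

First consider the single-matrix model $R=1$, $B_1=A_1$, $s=\theta_1=1$. Let $W^\circ$ be its finite Wick product of lengths $i,j$. Let $U_i$ be the Chebyshev polynomials with $U_{-1}=0$, $U_0=1$ and $tU_i=U_{i+1}+U_{i-1}$. They satisfy $|U_i|\le i+1$ on $[-2,2]$. By (5), the expansion (6) of $U_i(x)U_j(y)$ consists of this one Wick product and a remainder $N$. By (8), $\|N\|\le2b$. By (7), $\|W^\circ\|$ is at most $3b$ plus a negligible term.

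Next, for every integer $q\ge1$,
$$\mathbb E\operatorname{tr}\big(W^n(a)W^n(a)^*\big)^q\le\|a\|_2^{2q}\,\mathbb E\operatorname{tr}(W^\circ W^{\circ*})^q.\tag{10}$$
To see this, expand the trace in matrix indices. The expectation of a product of Wick monomials is the sum, over pairings with no pair inside one monomial, of the products of covariances [20, Theorem 3.12].

Fix the indices and the pairing. The covariance of each pair is the nonnegative GOE covariance of its two positions, times a matrix in the feature labels of norm at most one. Absorb each such matrix into one of the two adjacent copies of $a$ or $\bar a$. This does not increase their Euclidean norms. The sum over labels is now a contraction of $2q$ tensors along a multigraph without loops. Merging the tensors one at a time and applying Cauchy–Schwarz bounds it by $\|a\|_2^{2q}$. The GOE covariances sum to the moment of $W^\circ$, which proves (10).

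For $q=\lceil\log n\rceil$ and large $n$, the right side of (10) is at most $n^2(4b\|a\|_2)^{2q}$. Markov's inequality gives (9).

**Step 3: taking powers.** The vectors $W_{u,w}\zeta=l_um_w\zeta$ are orthonormal, and $N\zeta=0$. Hence $\|a\|_2\le\|p_\infty\|$ in (6). With $d=\deg p$, (8) gives $\|N\|\le2(d+1)^4\|p_\infty\|$. By (7) and (9), w.h.p.
$$\|p_n\|\le14(d+1)^4\|p_\infty\|+o(1).$$
Apply this to $(p^*p)^j$ and take $2j$-th roots. A large fixed $j$ proves the theorem for the Gaussian model.

**Step 4: general attributes.** We use two published results.

*Linearization* [12, Theorem 2.2]. Let $z,z'$ be self-adjoint tuples in unital $C^*$-algebras. Then $\|p(z')\|\le\|p(z)\|$ for all polynomials $p$ if and only if $\operatorname{sp}\Lambda(z')\subseteq\operatorname{sp}\Lambda(z)$ for all pencils $\Lambda(z)=\Gamma_0\otimes1+\sum_j\Gamma_j\otimes z_j$ with Hermitian matrix coefficients.

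*Universality* [21, Section 2.2.1]. Let $\Lambda$ be a deterministic Hermitian $d\times d$ matrix plus a sum of independent centered Hermitian matrices of norm at most $\varrho$. Put $\bar\Lambda=\Lambda-\mathbb E\Lambda$, $\varsigma^2=\|\mathbb E\bar\Lambda^2\|$ and $\varsigma_*^2=\sup_{\|\xi\|=\|\xi'\|=1}\mathbb E|\langle\xi,\bar\Lambda\xi'\rangle|^2$. With probability at least $1-de^{-t}$, the spectra of $\Lambda$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\varsigma_*t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t)$.

A pencil in $(x_n(f_r),y_n(g_r),P_n)$ has this form, with one summand for each pair $\{i,j\}$. Here $d=O(n^2)$, $\varrho=O(n^{-1/2})$ and $\varsigma=O(1)$. A matrix element of $\Gamma\otimes A\otimes I$ equals $\operatorname{tr}(AC)$ for a matrix $C$ of nuclear norm at most $\|\Gamma\|$. The same holds for right multiplication, so $\varsigma_*=O(n^{-1/2})$. With $t=3\log n$, the two spectra are $o(1)$ apart w.h.p.

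Given any subsequence, pass to a further one along which the Gaussian norm bounds and these spectral comparisons hold almost surely, for all rational coefficients. Apply linearization in the algebra of bounded matrix sequences modulo null sequences. It converts the Gaussian norm bounds into spectral inclusions. These inclusions pass to the original model, and linearization converts them back into norm bounds. ∎

For Corollary 1, apply the theorem to $\|p_\infty\|-p$ and to $PpP-\langle\Omega,p_\infty\Omega\rangle P$, and approximate $h$ uniformly by polynomials. The theorem also shows that $\|A_d\|$, $\|B_d\|$ and $\|M_\alpha\|$ are $O(1)$ w.h.p.

## B Uniform estimates and proof of Proposition 1

Put $\kappa_\alpha=(1-2\alpha)v$ and $\phi(X)=\langle X,\Pi\rangle/k$.

**Lemma 1.** *W.h.p. the following hold uniformly.*

1. *$\langle X',KX\rangle=\beta k\,\phi(X)\phi(X')+O(\sqrt{n\log n})$ for all doubly substochastic $X,X'$.*
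2. *$\|KX-\beta\Pi\|_\infty\le o(1)+O(\|X-\Pi\|_1/n)$ for all matrices $X$.*
3. *$\|M_\alpha X-\kappa_\alpha X+KX\|_\infty=o(1)$ for all $X\in\mathcal D$ and $\alpha\in[0,1]$.*

*Proof.* By Hoeffding's inequality, all row means of the features are $O(\epsilon_n)$, where $\epsilon_n=\sqrt{\log n/n}$. Centering by $\Theta$ thus changes each entry of $KX$ by $O(\epsilon_n\|X\|_1/n)$, and each entry of $A_d^2$ and $B_d^2$ by $O(\epsilon_n)$. We may therefore ignore it.

For part 1, bilinearity reduces the claim to partial permutation matrices. For these,
$$\langle X',KX\rangle=\frac1n\sum_{i\ne j,\ a\ne b}X'_{ia}X_{jb}\,k^E(q^1_{ij},q^2_{ab}).$$
The affinity has mean $\beta/s$ if $\{a,b\}=\{i,j\}\subseteq S$, and mean zero otherwise. At most $n$ terms have $(a,b)=(j,i)$, so the expectation is $\beta k\phi(X)\phi(X')+O(1)$. Each independent pair $(q^1_{ij},q^2_{ij})$ enters at most four terms. McDiarmid's inequality gives the tail bound $2e^{-ct^2}$, and there are at most $(n+1)^{2n}$ choices of $X,X'$.

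Each entry of $K\Pi$, $\sum_dA_d^2$ and $\sum_dB_d^2$ is $1/n$ times a sum of at most $n$ independent bounded variables. Up to entrywise $o(1)$, these matrices therefore equal $\beta\Pi$, $(\operatorname{tr}\Sigma_1)I$ and $(\operatorname{tr}\Sigma_2)I$. Part 2 follows because the entries of the operator $K$ are $O(1/n)$. Part 3 follows because the rows and columns of $X$ sum to one. ∎

Parts 1 and 3 give, uniformly for $X,X'\in\mathcal D$,
$$\langle X',M_\alpha X\rangle=\kappa_\alpha\langle X',X\rangle-\beta k\,\phi(X)\phi(X')+o(n).\tag{11}$$

*Proof of Proposition 1.* Normalize $\|Y\|_F=1$. At most $4n/\delta^2$ entries pass the first threshold. If $n_0$ of them lie on $\Pi$, then
$$\delta\sqrt k\le\sum_{i\in S}|Y_{ii}|\le\tfrac12\delta\sqrt k+\sqrt{n_0},$$
so $n_0\ge\delta^2k/4$. At most $s\delta^2n/8$ rows and columns are erased, which leaves $\phi(R_0)\ge\delta^2/8$.

A fixed multiple of $R_0$ is doubly substochastic. By Lemma 1, the error $\mathcal E=KR_0-\beta\phi(R_0)\Pi$ has inner product $O(\sqrt{n\log n})$ with every partial permutation matrix. Also $\|\mathcal E\|=O(1)$.

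Call an entry bad if $|\mathcal E_{ia}|\ge\beta\delta^2/16$. Take a maximal set of bad entries in distinct rows and columns. Splitting it by sign shows that it has size $O(\sqrt{n\log n})$. Every bad entry shares a row or column with this set, and each row or column has $O(1)$ bad entries. Since $R_1$ agrees with $\Pi$ at all other entries, $\|R_1-\Pi\|_1=o(n)$. Part 2 of Lemma 1 shows that the last step returns $\Pi$. ∎

## C Proof of Theorem 2

Write $M_\alpha^\infty$ for the Fock space value of the polynomial $M_\alpha$.

**Part (a).** By martingale convergence, $\chi^2$ is the supremum of its values over finite partitions of the two attribute spaces. For finite partitions, Parseval's identity equates that value with the sum of the squared canonical correlations. We can therefore choose canonical features with $\|\theta\|>1$ and all $\theta_r>0$. Necessarily $R\ge2$, and $c_r=\theta_r/\|\theta\|$ lies in $(0,1)$.

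Define $\alpha_*\in(0,1/2)$ and weights $0<a_r\le b_r$ by
$$1-2\alpha_*=\min_r\frac{2c_r}{1+c_r^2},\qquad a_r=\frac{c_r(1+c_r^2)}{1-c_r^2},\qquad b_r=\frac{2c_r^2}{(1-2\alpha_*)(1-c_r^2)}.$$
Use the feature maps
$$\psi_1=\big(\sqrt{a_r}f_r,\ \sqrt{b_r-a_r}f_r,\ 0\big)_{r\le R},\qquad \psi_2=\big(\sqrt{a_r}g_r,\ 0,\ \sqrt{b_r-a_r}g_r\big)_{r\le R}.$$
They satisfy Assumption 1, and
$$M^\infty_{\alpha_*}=\sum_r\frac{c_r^2(x_r^2+y_r^2)-c_r(1+c_r^2)x_ry_r}{1-c_r^2}.$$
This operator plays the role of the Bethe Hessian [23]. We write it as a sum of squares minus a rank-one term, following the idea behind [22]. Put $T_r=l_r^*+c_r^2l_r-c_ry_r$. By (2),
$$(l_r+c_r^2l_r^*)(l_r^*+c_r^2l_r)=c_r^2x_r^2+(1-c_r^2)(l_rl_r^*-c_r^2),$$
$$(l_r+c_r^2l_r^*)y_r+y_r(l_r^*+c_r^2l_r)=(1+c_r^2)x_ry_r-(1-c_r^2)\theta_rP.$$
Expanding $T_r^*T_r$ and using $\sum_rc_r^2=1$, we obtain
$$M^\infty_{\alpha_*}=\sum_r\frac{T_r^*T_r}{1-c_r^2}+\Big(1-\sum_rl_rl_r^*\Big)-\|\theta\|P.\tag{12}$$
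The middle term is a projection, so $M^\infty_{\alpha_*}+\|\theta\|P\succeq0$.

There is also a negative direction. The operator $U=\sum_rc_rl_rm_r$ is an isometry that raises the tensor degree by two. For $0<t<1$, let $\xi=\sum_{j\ge0}t^jU^j\Omega$, so that $\|\xi\|^2=1/(1-t^2)$. From $\xi=\Omega+tU\xi$ we get $l_r^*\xi=tc_rm_r\xi$ and $m_r^*\xi=tc_rl_r\xi$. Hence
$$T_r\xi=(1-t)c_r(c_rl_r-m_r)\xi,\qquad\Big(1-\sum_rl_rl_r^*\Big)\xi=\Omega .$$
As $t\uparrow1$, we have $\|T_r\xi\|^2=O(1-t)$. By (12), $\langle\xi,M^\infty_{\alpha_*}\xi\rangle\to1-\|\theta\|<0$.

By continuity, there are $\varepsilon,\tau_0>0$ such that $M_\alpha^\infty$ has spectrum below $-3\tau_0$ throughout $\mathcal I=[\alpha_*-2\varepsilon,\alpha_*-\varepsilon]\subset(0,1/2)$.

For any vector $\xi$, the pair $(l_1\xi,l_2\xi)$ has norm $\sqrt2\|\xi\|$, and the pair $(l_1^*\xi,l_2^*\xi)$ has norm at most $\|\xi\|$. Thus $x_1^2+x_2^2\succeq(\sqrt2-1)^2$. Since
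$$M_\alpha^\infty=M^\infty_{\alpha_*}+(\alpha_*-\alpha)\sum_rb_r(x_r^2+y_r^2),$$
there is $\gamma>0$ with $M_\alpha^\infty+\|\theta\|P\succeq2\gamma$ on $\mathcal I$. As $P$ has rank one, the negative spectrum of $M^\infty_\alpha$ is a single eigenvalue, whose eigenvector is not orthogonal to $\Omega$.

Apply Corollary 1 at the right endpoint of $\mathcal I$, with $h$ a bump around that eigenvalue. Apply it in the same way at the left endpoint. By monotonicity in $\alpha$, w.h.p. every $M_\alpha$ with $\alpha\in\mathcal I$ has an eigenvalue below $-2\tau_0$ and satisfies
$$M_\alpha+\|\theta\|P_n\succeq\gamma\quad\text{on }\mathcal T.\tag{13}$$

Let $Y=X-X_0\ne0$. If $F_\alpha(X)\le0$, then $\langle Y,M_\alpha Y\rangle\le0$ by (1). If $X$ is stationary, the same follows from $L_X(X)\le L_X(X_0)=0$. In both cases, (13) gives $\|\theta\|\langle Y,\hat\Pi\rangle^2\ge\gamma\|Y\|_F^2$. Since $\|\Theta\Pi\Theta\|_F^2=k-O(1)$, we may take $\delta=\frac12\sqrt{\gamma/\|\theta\|}$. Together with (3) and Proposition 1, this proves (a).

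**Part (b).** Now $\|\theta\|<1$. The products $W_{u,\emptyset}W_{\emptyset,w}$ span the polynomials in $x,y$. They map $\zeta$ to orthonormal vectors, and
$$\langle\Omega,W_{u,\emptyset}W_{\emptyset,w}\Omega\rangle=\mathbf 1_{u=w}\prod_j\theta_{u_j}.$$
The squares of these numbers sum to $1/(1-\|\theta\|^2)$. By Cauchy–Schwarz and continuity, every $z$ in the $C^*$-algebra generated by $x,y$ satisfies
$$|\langle\Omega,z\Omega\rangle|\le\|z\zeta\|\big/\sqrt{1-\|\theta\|^2}.\tag{14}$$

Under the state given by $\zeta$, the families $x$ and $y$ form the tensor product of two free semicircular families. By [24, Corollary 3.6], the kernel projection of any polynomial in this tensor product has trace $0$ or $1$. So a non-scalar self-adjoint polynomial has no atoms. The operator $M_\alpha^\infty$ is non-scalar here, because $\beta>0$ forces $M_\alpha^\infty\zeta$ to have a nonzero component along some $l_rm_r\zeta$.

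W.h.p. the spectrum of $M_\alpha$ lies in a fixed compact interval. Given $\varepsilon>0$, choose finitely many continuous functions $0\le h_j\le1$ such that the sets $\{h_j=1\}$ cover this interval and $\|h_j(M_\alpha^\infty)\zeta\|\le\varepsilon$. By Corollary 1 and (14), every unit eigenvector $V$ satisfies
$$\langle V,\hat\Pi\rangle^2\le\max_j\langle\hat\Pi,h_j(M_\alpha)\hat\Pi\rangle\le\varepsilon\big/\sqrt{1-\|\theta\|^2}+o(1).$$
Since $\varepsilon$ is arbitrary, (b) follows. ∎

## D Proof of Theorem 3

**Step 1: the Hessian.** Write $\psi_1=\sum_r\mathbf a_rf_r$ and $\psi_2=\sum_r\mathbf b_rg_r$. The three matrices $[\langle\mathbf a_r,\mathbf a_t\rangle]$, $[\langle\mathbf b_r,\mathbf b_t\rangle]$ and $[\langle\mathbf a_r,\mathbf b_t\rangle]$ have Frobenius norm at most $\omega$. By (2),
$$x_rx_t=\delta_{rt}+l_rl_t+l_r^*l_t^*+l_rl_t^*,\qquad x_ry_t=\theta_r\delta_{rt}P+W_{r,t}.$$
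Sum the first identity against $\langle\mathbf a_r,\mathbf a_t\rangle$. The first term gives $\operatorname{tr}\Sigma_1$, the next two have norm at most $\omega$ each, and the last is positive semidefinite. The same holds for $y$. Summing the second identity against $\langle\mathbf a_r,\mathbf b_t\rangle$ gives $\beta P$ plus an operator of norm at most $4\omega$, by (8). Hence, for $\alpha\le1/2$,
$$M_\alpha^\infty+\beta P\succeq\kappa_\alpha-6\omega,\qquad\langle\Omega,M_\alpha^\infty\Omega\rangle=\kappa_\alpha-\beta .$$

Along the schedule, $\kappa_\alpha$ starts at $v\ge\beta$ and falls to zero or below, in steps of at most $\Delta/3$. So some schedule point $\alpha^\circ<1/2$ has
$$\kappa^\circ:=\kappa_{\alpha^\circ}\in[6\omega+\Delta/3,\ \beta-\Delta/3].$$
By Corollary 1 and monotonicity, w.h.p.
$$M_\alpha+\beta P_n\succeq\Delta/4\ \text{ on $\mathcal T$ for }\alpha\le\alpha^\circ,\qquad\langle\hat\Pi,M_{\alpha^\circ}\hat\Pi\rangle\le-\Delta/3+o(1).\tag{15}$$
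The rest of the proof is deterministic, given (15), Lemma 1 and the norm bounds.

**Step 2: one branch keeps a positive overlap.** Since $H$ is convex, an EnFW step of size $\eta$ satisfies
$$F_\alpha(X+\eta'(Z-X))\le F_\alpha(X)-\eta'g(X)+\eta'^2Q\le F_\alpha(X)-\eta'g(X)/2$$
for all $0\le\eta'\le\eta$. Both $Q$ and $F_\alpha$ are $O(n)$, so each stage ends within $O(n^8)$ steps.

By (15) and $2\tau\le\Delta/4$, the algorithm branches no later than $\alpha^\circ$. Increasing $\alpha$ only decreases $F_\alpha$. By (3), all later iterates, and the segments joining them, therefore have $F_\alpha\le-\tau/n^2$.

Write $Y=X-X_0$ and $t=\langle Y,\hat\Pi\rangle$. For $\alpha\le\alpha^\circ$, (15) gives
$$\beta t^2\ge\tfrac\Delta4\|Y\|_F^2+\tau/n^2$$
along these segments. Thus $t$ never vanishes, and it has opposite signs on the two branches. We follow the branch with $t>0$. On it, $t\ge c/n$ for a constant $c>0$, and $\|Y\|_F=O(t)$.

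**Step 3: the branch cannot stop near the barycenter.** Let $X$ be the last iterate at $\alpha^\circ$, and write $M=M_{\alpha^\circ}$. Let $X^*\in\mathcal D$ be $\Pi$ completed by the uniform matrix on the outlier block. Then $Y^*=X^*-X_0$ is within $O(1)$ of $\sqrt k\,\hat\Pi$ in Frobenius norm.

Put $X'=X+\eta(X^*-X)$ with $\eta=n^{-2}$. Using the convexity of $H$, then $H(X')\ge0$ and $\log z\le z-1$, we get
$$H(X')-H(X)\le\frac{\eta}{1-\eta}\langle\log(nX'),X^*-X'\rangle\le\frac{\eta n}{1-\eta}\big\langle(1-\eta)Y+\eta Y^*,\,Y^*\big\rangle.$$
The stopping rule gives $L_X(X)\le L_X(X')+n^{-3}$. Dividing by $\eta$,
$$2\langle MY,Y-Y^*\rangle\le\tau\langle Y,Y^*\rangle+O(1/n).$$
By (15), $\langle Y,MY\rangle\ge-\beta t^2$. Together with Step 2, this yields
$$\langle MY,\hat\Pi\rangle\ge-t\big(\tau/2+\beta t/\sqrt k+o(1)\big).$$
The matrix $Y-t\hat\Pi$ is orthogonal to $\hat\Pi$, so its quadratic form under $M$ is nonnegative by (15). Since $\langle Y,MY\rangle\le0$,
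$$0\le\langle Y,MY\rangle-2t\langle MY,\hat\Pi\rangle+t^2\langle\hat\Pi,M\hat\Pi\rangle\le t^2\Big(\tau+\frac{2\beta t}{\sqrt k}-\frac\Delta3+o(1)\Big).$$
Therefore $\phi(X)=t/\sqrt k+o(1)\ge\Delta/(10\beta)$.

**Step 4: a constant overlap becomes $1-o(1)$.** Suppose $0\le\kappa_\alpha\le\kappa^\circ$ and $g(X)\le n^{-3}$, and write $\phi=\phi(X)$. We have $\langle X,X^*\rangle=k\phi+O(1)$, $\|X\|_F^2\ge k\phi^2$ and $\lambda H=O(\log n)$. By (11),
$$-o(n)\le\langle M_\alpha X,X^*-X\rangle\le-(\beta-\kappa_\alpha)\,k\,\phi(1-\phi)+o(n).\tag{16}$$
If $\phi$ is bounded away from zero, it follows that $\phi=1-o(1)$. By Step 3, this applies at $\alpha^\circ$.

Fix $\phi_0\in(\kappa^\circ/\beta,1)$. Suppose $\phi(X)\ge\phi_0$, and let $Z$ minimize $L_X$. From $L_X(Z)\le L_X(X^*)$ and (11),
$$\beta k\,\phi(X)(1-\phi(Z))\le\kappa_\alpha\langle X,X^*-Z\rangle+o(n)\le\kappa^\circ k(1-\phi(Z))+o(n).$$
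Thus $\phi(Z)=1-o(1)$. The convex set $\{\phi\ge\phi_0\}$ is therefore invariant under EnFW for $\alpha^\circ\le\alpha\le1/2$. By (16), each of these stages ends with $\phi=1-o(1)$.

A maximum-weight permutation for $X\in\mathcal D$ contains every entry exceeding $2/3$, since otherwise one swap would improve it. If $\alpha_T=1/2$, the discretized output of this branch thus has $\phi=1-o(1)$. By part 1 of Lemma 1, so does every permutation with at least the same QAP value. The returned matrix has overlap $\sqrt s-o(1)$, and Proposition 1 completes the proof of (b).

**Step 5: exactness without outliers.** Let $s=1$, so that $\Pi=I$. Let $e(X)=n-\operatorname{tr}X$ be the off-diagonal mass. By Lemma 1, if $e(X)=o(n)$, then entrywise
$$-M_\alpha X=\beta I-\kappa_\alpha X+o(1).$$
Every diagonal entry of $-M_\alpha X$ therefore exceeds every off-diagonal entry by at least $\Delta/4$ in each of two cases:

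- $X$ is the last iterate at $\alpha^\circ$;
- $\alpha\ge\alpha^\circ$ and $e(X)<1/n$.

In either case, take $Z\in\mathcal D$ with $e=e(Z)\ge1/n$. Jensen's inequality off the diagonal, and $-z\log z\le1-z$ on it, give $H(I)-H(Z)\le e\,(1+\log(n^2/e))$. Hence, for large $n$,
$$L_X(Z)-L_X(I)\ge\Big(\frac\Delta2-\frac{\tau(1+3\log n)}{n}\Big)e>n^{-3}.$$
In the first case, this and the stopping rule force $e(X)<1/n$. In the second case, the minimizer $Z$ of $L_X$ has $e(Z)<1/n$. All later iterates, up to $\alpha=1$, thus stay in the convex set $\{e<1/n\}$, and the branch discretizes to $I$.

Finally, let $X$ be a permutation matrix with QAP value at least that of $I$. Part 1 of Lemma 1 gives $e(X)=o(n)$, and part 2 then gives
$$0\ge\langle I,KI\rangle-\langle X,KX\rangle=\langle I-X,K(I+X)\rangle\ge(2\beta-o(1))\,e(X).$$
So $X=I$. The planted matching is the unique optimum, and the algorithm returns it. ∎
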